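\documentclass[letterpaper,12pt]{article}

\usepackage{mathtools}
\usepackage{amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\States}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ctrl}{\mathrm{C}}
\newcommand{\bench}{\mathrm{L}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Trk}{\mathrm{Trk}}
\newcommand{\pstep}[1]{\par\smallskip\noindent\textbf{#1}\quad}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{How Regret Depends on Lookahead\\ in Finite-State Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the optimal worst-case regret of a finite-state system depends on the lookahead of the benchmark and of the controller. We consider deterministic policies, and systems in which the initial state changes the optimal non-causal return by at most $H$. The per-stage regret of a $p$-lookahead controller against the hardest $k$-lookahead benchmark is monotone, satisfies a triangle inequality, and is at most $H/p$. Our main result is that there is no other constraint. Every finite array with these properties is exactly the array of long-run regrets of some such system, whose alphabets grow with the size of the array. If the controller does not know the benchmark and only observes its actions with a delay, exactly one more law appears. This law bounds the optimal causal regret against the non-causal policy by $\sqrt{\lambda^2+4H\lambda}$, where $\lambda$ is the regret under a one-step delay. We determine the exact worst-case bound, and meet it with a cascade of one-step controllers whose design is polynomial in the lookahead.
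\end{abstract}

\section{Introduction}
\label{sec:introduction}

A controller that acts before the disturbance is known is often judged against a benchmark that knows more. The most demanding benchmark is the non-causal policy, which knows the entire disturbance sequence. Polatov and Sabag \cite{polatov} proposed instead a benchmark that sees only $k$ disturbances ahead, for finite-state dynamics
\begin{align}
\label{eq:dynamics}
s_{t+1}=f(s_t,a_t,w_t)
\end{align}
with state $s_t\in\States$, action $a_t\in\A$ and disturbance $w_t\in\W$. They computed the optimal regret by a dynamic program (DP) on $|\States|^2|\W|^k$ states. Only small values of $k$ are therefore practical, and their experiments suggest that small values often suffice. This raises a question: \emph{what does the regret at a small lookahead imply about the regret at a larger one?}

We answer it by finding all the relations that hold in general among the regrets at different lookaheads. The only parameter of the system that we use is a bound $H$ on its \emph{span}, the largest effect of the initial state on the optimal non-causal return. The answer depends on what the controller knows about the benchmark.

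If the controller is designed for a known benchmark, as in \cite{polatov}, the regret per stage can grow by at most $H/k$ beyond lookahead $k$, and every nondecreasing behavior within this limit occurs. For instance, the regret can be zero against every $k$-lookahead benchmark and jump to $H/k$ at lookahead $k+1$.

If the controller must follow an arbitrary benchmark from its delayed actions, the regret becomes subadditive in $k$, and such jumps are impossible. The regret $\lambda$ at $k=1$ then confines the optimal regret against the non-causal policy to the interval $[\lambda,\sqrt{\lambda^2+4H\lambda}]$.

The relations themselves have short proofs. The main difficulty is to show that the list is complete. One system must produce prescribed regrets for all pairs of lookaheads at once, while its span stays at most $H$.

\noindent\textbf{Related work:}
For linear systems with quadratic costs, regret against the non-causal policy is minimized in \cite{sabag,goel}, and Liu and Seiler \cite{liu} show that it vanishes as the controller's preview grows. The finite-state counterpart has been studied for weighted automata. There, zero regret is decidable in polynomial time \cite{aminof}, deciding a given bound on the total regret is EXPTIME-complete \cite{filiot}, and the mean-payoff version is undecidable \cite{hunter}.

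The closest work is that of Acharya, Jurdzi\'nski and Prakash \cite{acharya}, which builds on the token games of Bagnol and Kuperberg \cite{bagnol}. For parity automata, they show that a player who can match an opponent with one step of lookahead can match any fixed lookahead. They prove this by composing one-step strategies, and then apply it to an opponent that plans in blocks. Our trackers and our cascade are quantitative versions of these ideas. Their results, like those of \cite{boker} on quantitative token games, concern whether the opponent can be matched exactly. Here we determine how large the loss can be when it cannot.

Zimmermann \cite{zimmermann} gives examples of trade-offs between lookahead and cost in delay games. Gilboa and Lehrer \cite{gilboa} ask a question of the same kind as ours for one-stage Bayesian decisions, and characterize the possible values of information. We are not aware of such a characterization for regret or lookahead.

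\noindent\textbf{Contributions:} For finite-state systems with span at most $H$ and deterministic policies:
\begin{itemize}
\item We characterize exactly, up to any finite lookahead, the achievable long-run regrets. Three laws are complete for known benchmarks, and four for benchmarks observed with a delay. The systems that prove completeness have alphabets that grow with the lookahead.
\item We determine the exact range of the long-run regret against the non-causal policy, given the regret under a one-step delay. A causal policy built from one DP on $|\States|^2$ states meets the upper bound.
\item We show that the same laws hold for discounted regret, where they are complete up to an error of $(1-\gamma)H$.
\end{itemize}

Section~\ref{sec:setting} defines the two regret arrays, and Section~\ref{sec:main} states the results. Section~\ref{sec:examples} works out two small examples. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusions} lists open questions.

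\section{Setting and Problem Formulation}
\label{sec:setting}
We use the model of \cite{polatov}, and give lookahead to the controller as well as to the benchmark.

\subsection{Notation}
We write $[i:j]=\{i,\dots,j\}$ and $w_i^j=(w_i,\dots,w_j)$, and both are empty if $j<i$. Semi-infinite sequences are in bold, as in $\mathbf w=(w_0,w_1,\dots)$. The symbol $\#$ denotes concatenation, and $i\wedge j=\min\{i,j\}$.

\subsection{Disturbance-Driven Systems and Their Span}
A \emph{system} consists of finite sets $\States,\A,\W$, an initial state $s_0$, the dynamics \eqref{eq:dynamics}, and a reward $r:\States\times\A\times\W\to\mathbb R$. The return of an action sequence $\mathbf a$ over a horizon $T\ge1$ is
\[
V_T(\mathbf a;\mathbf w):=\sum_{t=0}^{T-1}r(s_t,a_t,w_t).
\]
Let $V_T^\star(s;\mathbf w)$ be the maximum of this return over $\mathbf a$ when the system starts from $s$. This is the return of the non-causal policy.

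\begin{definition}[Span]
A system has \emph{span at most $H$} if
\begin{align}
\label{eq:span}
V_T^\star(s;\mathbf w)-V_T^\star(s';\mathbf w)\le H
\qquad\text{for all } T,\ \mathbf w \text{ and } s,s'\in\States.
\end{align}
\end{definition}

For example, suppose that $|r|\le R_{\max}$ and that, with the disturbances known, any state can be steered onto any other trajectory within $\delta$ stages. Then the span is at most $2\delta R_{\max}$. Systems with irreversible decisions may have no finite span.

\subsection{Lookahead Policies, Trackers and Regret Arrays}
The class $\Pi_k$ consists of the deterministic policies $a_t=\mu_t(w_0^{t+k-1})$. Thus $\Pi_0$ is the causal class, and a policy in $\Pi_\infty$ sees all of $\mathbf w$. Policies may depend on $T$, and their window may extend past stage $T-1$. We write $V_T(\pi;\mathbf w)$ for the return of a policy $\pi$.

Throughout, $0\le p\le k\le\infty$ and $p$ is finite. The optimal regret per stage of a $p$-lookahead controller against the hardest $k$-lookahead benchmark is
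\begin{align}
\label{eq:reg}
\Reg_T(p,k):=\frac1T\max_{\pi_\bench\in\Pi_k}\ \min_{\pi\in\Pi_p}\ \max_{\mathbf w}
\big\{V_T(\pi_\bench;\mathbf w)-V_T(\pi;\mathbf w)\big\}.
\end{align}
For $p=0$, the inner min-max is the problem posed in \cite{polatov}. All extrema are attained, since $V_T$ takes finitely many values.

At time $t$, the controller in \eqref{eq:reg} can compute the benchmark's actions up to time $t-d$, where $d:=k-p$. It also knows the rule that will produce the later ones. Our second criterion withholds this rule. A \emph{$(p,k)$-tracker} $\tau$ observes an arbitrary reference action sequence $\mathbf b$ with delay $d$, and plays
\[
a_t=\tau_t\big(w_0^{t+p-1},\,b_0^{t-d}\big).
\]
The optimal \emph{tracking regret} is
\begin{align}
\label{eq:trk}
\Trk_T(p,k):=\frac1T\min_{\tau}\ \max_{\mathbf w,\mathbf b}
\big\{V_T(\mathbf b;\mathbf w)-V_T(\mathbf a;\mathbf w)\big\}.
\end{align}
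For $k=\infty$ the tracker sees nothing of $\mathbf b$. Hence $\Trk_T(p,\infty)=\Reg_T(p,\infty)$, and both equal the optimal regret against the non-causal policy.

Tracking regret is itself an instance of \eqref{eq:reg}. For a finite set $\Z\supseteq\A$, the \emph{tagged system} has disturbances $(w,z)\in\W\times\Z$, and $f$ and $r$ ignore the tag $z$. Theorem~\ref{thm:laws} shows that its regret is the tracking regret of the original system.

Our goal is to determine which arrays arise as $\Reg$ and which arise as $\Trk$.

\section{Main Results}
\label{sec:main}

We first list the candidate constraints.

\begin{definition}[Lookahead laws]
\label{def:laws}
For an array $D(p,k)$ and a constant $H\ge0$, consider the following conditions, each imposed whenever its entries are defined.
\begin{itemize}
\item[(L1)] \emph{Monotonicity:} $D(p,p)=0$, and $D(p',k')\le D(p,k)$ for $p\le p'\le k'\le k$.
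\item[(L2)] \emph{Triangle inequality:} $D(p,k)\le D(p,j)+D(j,k)$ for $p\le j\le k$.
\item[(L3)] \emph{Planning bound:} $D(p,k)\le H/p$ for $p\ge1$.
\item[(L4)] \emph{Shift inequality:} $D(p+1,k+1)\le D(p,k)$.
\end{itemize}
\end{definition}

\begin{theorem}[Necessity]
\label{thm:laws}
For every system with span at most $H$ and every $T$, the array $\Reg_T$ satisfies \textup{(L1)--(L3)}, the array $\Trk_T$ satisfies \textup{(L1)--(L4)}, and $\Reg_T\le\Trk_T$. Moreover, $\Trk_T$ equals the array $\Reg_T$ of the tagged system.
\end{theorem}

Our main result is the converse.

\begin{theorem}[Completeness]
\label{thm:complete}
Let $K\ge1$ and $H\ge0$, and let $D(p,k)$, $0\le p\le k\le K$, be a real array that satisfies \textup{(L1)--(L3)}.
\begin{itemize}
\item[(a)] There is a finite-state system with span at most $H$ such that, for all $T$ and all $p\le k\le\infty$,
\begin{align}
\label{eq:complete}
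D(p\wedge K,k\wedge K)-\frac HT\ \le\ \Reg_T(p,k)\ \le\ D(p\wedge K,k\wedge K).
\end{align}
\item[(b)] If $D$ also satisfies \textup{(L4)}, the system can be chosen so that \eqref{eq:complete} holds for both $\Reg_T$ and $\Trk_T$.
\end{itemize}
In both cases, for $p<k\le K$, \eqref{eq:complete} still holds when the benchmark in \eqref{eq:reg} is fixed to be a certain stationary rule $\beta_k(w_t^{t+k-1})$. This rule is robust, that is, it maximizes the worst-case return over $\Pi_k$.
\end{theorem}

Up to any finite lookahead, the achievable limits as $T\to\infty$ are therefore exactly the solutions of (L1)--(L3) for $\Reg$, and of (L1)--(L4) for $\Trk$. They are already achieved with robust benchmarks, the type used in the experiments of \cite{polatov}. An infinite array that obeys the laws differs from its truncation $D(p\wedge K,k\wedge K)$ by at most $H/K$. The laws thus also describe the uniform closure of the achievable infinite arrays.

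For a causal controller, the result takes the following form.

\begin{corollary}[Causal regret as a function of lookahead]
\label{cor:row}
Let $0=\rho_0\le\rho_1\le\dots\le\rho_K$. Some system with span at most $H$ has $\lim_{T}\Reg_T(0,k)=\rho_k$ for all $k\le K$ if and only if
\begin{align}
\label{eq:row}
\rho_K-\rho_k\le H/k,\qquad 1\le k\le K.
\end{align}
Some such system has $\lim_T\Trk_T(0,k)=\rho_k$ for all $k\le K$ if and only if \eqref{eq:row} holds and $\rho_{j+k}\le\rho_j+\rho_k$ whenever $j+k\le K$.
\end{corollary}

The jump described in Section~\ref{sec:introduction} is the choice $\rho_1=\dots=\rho_{K-1}=0$ and $\rho_K=H/(K-1)$. Subadditivity excludes it for tracking regret, and it also leads to a controller. The controller uses the \emph{$\ell$-block planner}, known as fixed-horizon control \cite{lin}. At times $0,\ell,2\ell,\dots$, this policy in $\Pi_\ell$ commits to the actions that maximize the reward over the next $\ell$ stages, or over the remaining stages if there are fewer.

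\begin{definition}[One-step DP and cascade]
\label{def:cascade}
Set $J_T=0$ on $\States\times\States$, and for $t<T$ let
\begin{align}
\label{eq:dp}
J_t(s,s')=\min_{a\in\A}\ \max_{w\in\W,\,b\in\A}\Big\{&r(s',b,w)-r(s,a,w)\nonumber\\[-0.5em]
&+J_{t+1}\big(f(s,a,w),f(s',b,w)\big)\Big\}.
\end{align}
Let $\alpha_t(s,s')$ be a minimizer. The \emph{cascade of depth $\ell$} runs copies $0,1,\dots,\ell$ of the system from $s_0$ under the same disturbance. Copy $\ell$ uses the $\ell$-block planner, and each copy $j<\ell$ plays
\[
a_t^{(j)}=\alpha_t\big(s_t^{(j)},s_t^{(j+1)}\big).
\]
Copy $0$ is the physical system, and the other copies are simulated.
\end{definition}

\begin{theorem}[Square-root law]
\label{thm:sqrt}
Let the span be at most $H$, and let $\lambda:=\Trk_T(0,1)$. Then $\lambda=J_0(s_0,s_0)/T$. The cascade of depth $\ell\ge1$ is causal, and its worst-case regret per stage against the non-causal policy is at most $\ell\lambda+H/\ell$. Consequently, with $\ell$ ranging over the positive integers,
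\begin{align}
\label{eq:sqrt}
\lambda\ \le\ \Reg_T(0,\infty)\ \le\ \inf_{\ell}\Big\{\ell\lambda+\frac H\ell\Big\}\ \le\ \sqrt{\lambda^2+4H\lambda}.
\end{align}
Conversely, let $\lambda>0$, $H\ge0$ and $\lambda\le R\le\min_\ell\{\ell\lambda+H/\ell\}$. Then some system with span at most $H$ has $\Trk_T(0,1)\to\lambda$ and $\Reg_T(0,\infty)\to R$ as $T\to\infty$.
\end{theorem}

The DP \eqref{eq:dp} takes $O(T|\States|^2|\A|^2|\W|)$ operations and serves every depth. Online, the cascade makes $\ell$ table lookups per stage and solves one $\ell$-stage planning problem every $\ell$ stages. It need not be regret-optimal. Applying the DP of \cite{polatov} to the $\ell$-block planner gives the same guarantee or a better one, but requires $|\States|^2|\W|^\ell$ states.

\subsection*{The discounted case}
Fix $\gamma\in(0,1)$. Define $\Reg_\gamma$ and $\Trk_\gamma$ as in \eqref{eq:reg} and \eqref{eq:trk}, using suprema and infima, with $(1-\gamma)\sum_{t\ge0}\gamma^tr(s_t,a_t,w_t)$ in place of $V_T/T$. Define the \emph{discounted span} by \eqref{eq:span}, with the reward of stage $t$ weighted by $\gamma^t$.

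\begin{theorem}[Discounted regret]
\label{thm:discounted}
If the discounted span is at most $H$, then $\Reg_\gamma$ satisfies \textup{(L1)--(L3)}, $\Trk_\gamma$ satisfies \textup{(L1)--(L4)}, and \eqref{eq:sqrt} holds for $\Reg_\gamma(0,\infty)$ with $\lambda=\Trk_\gamma(0,1)$. For every $\gamma$, the systems of Theorem~\ref{thm:complete} have discounted span at most $H$, and satisfy the discounted versions of \textup{(a)} and \textup{(b)} with $(1-\gamma)H$ in place of $H/T$.
\end{theorem}

\section{Examples}
\label{sec:examples}
The systems built for Theorem~\ref{thm:complete} are large. The next two examples show that its main phenomena also occur in small systems.

\textbf{Perishable inventory: }
At each even time $t$, a seller orders $a_t\in\{0,1\}$ units. If $w_t=0$, the market stays closed and the order is cancelled at no cost. If $w_t=1$, the market opens at time $t+1$ with demand $w_{t+1}\in\{0,1\}$, and the seller pays $|a_t-w_{t+1}|$. This system has four states and span at most $1$. Let $T$ be even.

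Given any benchmark in $\Pi_1$, a causal seller can order what the benchmark would order if $w_t=1$. The two then pay the same, so $\Reg_T(0,1)=0$. A policy in $\Pi_2$ can avoid all cost, while the disturbance $w_t=1$, $w_{t+1}=1-a_t$ charges any policy in $\Pi_1$ in every cycle. Hence $\Reg_T(1,2)=\Reg_T(0,\infty)=1/2$, and $\Reg_T$ violates (L4). The same disturbance with the reference $b_t=1-a_t$ gives $\Trk_T(0,1)=1/2$. One-step tracking thus detects a regret that no one-step benchmark reveals.

\textbf{Routing with slow start: }
A source transmits on one of $M$ links. The state $(i,c)\in[1:M]\times[0:N]$ records the current link and rate, and $s_0=(1,N)$. The action $a$ selects a link, and the next state is $(a,c^+)$. Here $c^+=(c+1)\wedge N$ if $a=i$, and $c^+=0$ otherwise. The disturbance $w\in[1:M]$ names a failed link. The reward is $c^+$ if $a\ne w$, and zero otherwise.

If one action sequence is run from two states, the rates at stage $t$ differ by at most $\max\{N-t,0\}$. The span is therefore at most $H=N(N+1)/2$.

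Consider the tracker $a_0=1$, $a_t=b_{t-1}$. When the reference changes link, it earns nothing. At all other stages the tracker uses the same link, at a rate lower by at most one. Thus $\lambda\le1$, and $\Reg_T(0,k)\le k$ by Theorem~\ref{thm:laws}.

On the other hand, the disturbance $w_t=a_t$ leaves any causal policy with no reward. Some link fails at most $T/M$ times, and staying on it earns at least $(1-1/M)NT-H$. Hence
\[
\Reg_T(0,\infty)\ge(1-1/M)N-H/T,
\]
while \eqref{eq:sqrt} gives the upper bound $\sqrt{1+2N(N+1)}$. For large $M$ and $N$ and a long horizon, this system with $M(N+1)$ states is within a factor of about $\sqrt2$ of the square-root law.

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:laws}]
We first compare the two arrays and then verify the laws.

\pstep{Step 1: Benchmarks and trackers.}
Let $\mathbf b$ be generated by a benchmark in $\Pi_k$. Then $b_0^{t-d}$ is a function of the disturbances up to time $t-d+k-1=t+p-1$. Feeding $\mathbf b$ to an optimal $(p,k)$-tracker therefore gives a policy in $\Pi_p$, and $\Reg_T\le\Trk_T$. The same argument bounds the regret of the tagged system by $\Trk_T$.

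For the reverse bound in the tagged system, let $1\le k<\infty$. Take a benchmark that plays $b_t=z_{t+k-1}$ whenever this tag lies in $\A$. Fix $z_0^{k-2}$, and restrict the other tags to $\A$. Then $\mathbf b$ is arbitrary, and a policy in $\Pi_p$ chooses $a_t$ as a function of $w_0^{t+p-1}$ and $z_{k-1}^{t+p-1}=b_0^{t-d}$. It is a $(p,k)$-tracker, so its regret per stage is at least $\Trk_T(p,k)$. For $k=\infty$, fix all tags and use the non-causal benchmark. For $k=0$, both sides vanish by Step~2.

\pstep{Step 2: Monotonicity and shift.}
The tracker $a_t=b_t$ gives $\Trk_T(p,p)\le0$. A benchmark that plays a fixed action sequence, optimal for one particular $\mathbf w$, gives $\Reg_T(p,p)\ge0$. Since $\Reg_T\le\Trk_T$, both are zero. The rest of (L1) for $\Reg_T$ holds because the classes $\Pi_k$ are nested. A tracker loses no information when $p$ increases and $d$ does not increase. This gives (L1) and (L4) for $\Trk_T$.

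\pstep{Step 3: Triangle inequality.}
Given $\pi_\bench\in\Pi_k$, choose $\pi'\in\Pi_j$ optimally against $\pi_\bench$, and then $\pi\in\Pi_p$ optimally against $\pi'$. The differences of returns add on each $\mathbf w$, which proves (L2) for $\Reg_T$.

Similarly, let an optimal $(j,k)$-tracker turn $\mathbf b$ into $\mathbf b'$, and let an optimal $(p,j)$-tracker turn $\mathbf b'$ into $\mathbf a$. The action $a_t$ uses $\mathbf b'$ up to time $t-(j-p)$. These entries depend only on $w_0^{t+p-1}$ and $b_0^{t-(k-p)}$. The composition is thus a $(p,k)$-tracker, which proves (L2) for $\Trk_T$.

\pstep{Step 4: Planning bound.}
Compare the $p$-block planner with any action sequence. In each block, the planner earns the optimal reward from its own state. By \eqref{eq:span}, it loses at most $H$ in that block, and it loses nothing in the first block. Its total loss is at most $H(\lceil T/p\rceil-1)\le HT/p$. The planner ignores $\mathbf b$, so (L3) holds for both arrays.
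\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
The system is a forecasting task whose penalties are read from $D$. Charging these penalties directly could make the span too large, since a state may hold many wrong forecasts that are not yet due. We therefore charge the cheapest way of cutting the history into intervals, where each interval costs $H$ and cancels all earlier forecasts. This bounds the span by $H$, and (L3) ensures that cuts cannot bring a controller's cost below the prescribed regret. In Steps 1--4, $D$ and $H$ are rational. Step~5 removes this assumption.

\pstep{Step 1: The forecasting task.}
Let $\Y=[0:K]$ and $\W=\Y\times[1:K]$. A disturbance $w_t=(y_t,n_t)$ consists of an \emph{outcome} $y_t$ and a \emph{notice} $n_t$. An action is a tuple of tables
\[
a=(a^0,\dots,a^{K-1}),\qquad a^i:\W^i\to\Y.
\]
For $0\le i\le t\wedge(K-1)$, define the forecast of $y_t$ with lead $i$, and the set of wrong leads, by
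\[
\hat y_t^{\,i}:=a^i_{t-i}\big(w_{t-i}^{t-1}\big),
\qquad
E_t:=\{i:\ \hat y_t^{\,i}\ne y_t\}.
\]
For $E\subseteq[0:K-1]$ and $m\in[1:K]$, we define a penalty $\phi(E,m)$ for the wrong leads below $m$. In part (a), it is the weight of the cheapest cover of these leads by intervals:
\begin{align}
\label{eq:phi_a}
\phi(E,m):=\min\Big\{\sum_jD(p_j,k_j):\ E\cap[0:m-1]\subseteq\bigcup_j[p_j:k_j-1]\Big\}.
\end{align}
The minimum is over finite, possibly empty, families with $0\le p_j<k_j\le K$. In part (b), the penalty depends on the shortest wrong lead:
\begin{align}
\label{eq:phi_b}
\phi(E,m):=D\big(\min(E\cup\{m\}),\,m\big).
\end{align}
Both penalties have the following properties.
\begin{itemize}
\item[(P1)] $\phi$ is nonnegative and nondecreasing in $E$ and in $m$. It is zero if $E\cap[0:m-1]=\emptyset$.
\item[(P2)] If $p\le m$ and $E\supseteq[p:m-1]$, then $\phi(E,m)\ge D(p,m)$.
\end{itemize}
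Property (P1), and (P2) for \eqref{eq:phi_b}, follow from (L1). For \eqref{eq:phi_a}, we show by induction on $m-p$ that every cover of $[p:m-1]$ has weight at least $D(p,m)$. This is clear for $p=m$. Otherwise, take an interval $[p_1:k_1-1]$ of the cover that contains $p$. If $k_1\ge m$, its weight is at least $D(p,m)$ by (L1). If $k_1<m$, the other intervals cover $[k_1:m-1]$. The total weight is then at least $D(p,k_1)+D(k_1,m)\ge D(p,m)$, by (L1) and (L2).

The \emph{rate} of a time interval $I$ with first element $u$ is
\begin{align}
\label{eq:rate}
\theta(I):=\max_{t\in I}\ \phi\big(E_t,\ n_t\wedge(t-u+1)\big),\qquad \theta(\emptyset):=0.
\end{align}
It involves only forecasts issued within $I$. The cumulative cost is $C_0:=0$ and
\begin{align}
\label{eq:cost}
C_T:=\min_{\mathcal P}\ \sum_{I\in\mathcal P}\big(H+|I|\,\theta(I)\big),
\end{align}
where $\mathcal P$ ranges over the partitions of $[0:T-1]$ into nonempty intervals. The reward at stage $t$ is $C_t-C_{t+1}$, so that $V_T=-C_T$.

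\pstep{Step 2: A finite state space with span at most $H$.}
We use the weighted subset construction of automata theory \cite{mohri,filiot}, and give the details. Let $c$ range over the finitely many values of $\phi$, and let $g\in[1:K]$. Call $u\in[0:t]$ \emph{$(c,g)$-feasible at time $t$} if
\[
(t-u+1)\wedge K\le g\qquad\text{and}\qquad\theta([u:t-1])\le c.
\]
Let $F_t(c,g)$ be the minimum of $C_u+H+(t-u)c$ over these $u$. The choice $u=t$ is always feasible, and every candidate value is at least $C_t$ by \eqref{eq:cost}. Hence
\begin{align}
\label{eq:bounded}
0\le F_t(c,g)-C_t\le H.
\end{align}
Let $\mathcal G_t:=\{(c,g):\phi(E_t,n_t\wedge g)\le c\}$. By \eqref{eq:rate},
\[
\theta([u:t])=\max\big\{\theta([u:t-1]),\ \phi(E_t,n_t\wedge(t-u+1))\big\}.
\]
If $u$ is $(c,g)$-feasible at time $t$ and $(c,g)\in\mathcal G_t$, then $\theta([u:t])\le c$, by (P1) and $n_t\le K$. Conversely, if $\theta([u:t])\le c$, both conditions hold with $g=(t-u+1)\wedge K$. Separating the last interval of a partition therefore gives
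\begin{align*}
C_{t+1}&=\min_{(c,g)\in\mathcal G_t}\big\{F_t(c,g)+c\big\},\\
F_{t+1}(c,g)&=\min\Big\{C_{t+1}+H,\ \min_{\substack{g':\ (c,g')\in\mathcal G_t\\ (g'+1)\wedge K\le g}}\big\{F_t(c,g')+c\big\}\Big\},
\end{align*}
where an empty minimum is $+\infty$.

Let the state at time $t$ consist of the last $t\wedge(K-1)$ action--disturbance pairs and the array $F_t-C_t$. Together with $(a_t,w_t)$, it determines $E_t$, the reward and the next state. The entries of the array are multiples of $1/q$, where $q$ is a common denominator of $D$ and $H$. By \eqref{eq:bounded}, finitely many states are reachable, and we let $\States$ be the set of these states.

Removing the last stage from a partition does not increase its cost, so $C_t\le C_{t+1}$ and all rewards are nonpositive. After any history of length $t$, a non-causal policy can issue only correct forecasts. The interval $[t:t+T-1]$ then has rate zero, so $C_{t+T}\le C_t+H$. Thus $-H\le V_T^\star(s;\mathbf w)\le0$ for every state, and the span is at most $H$.

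\pstep{Step 3: The lower bound.}
By (L1) for $\Reg_T$, it suffices to treat $p<k\le K$. The rule $\beta_k$ sets $a_t^i$ to the constant $y_{t+i}$ for $i<k$, and to the constant $0$ for $i\ge k$. Its forecasts with leads below $k$ are always correct.

Fix $\pi\in\Pi_p$ and a sequence of notices. For $i\ge p$, the forecast $\hat y_t^{\,i}$ of $\pi$ is determined by $w_0^{t-1}$. There are at most $K$ such forecasts and $K+1$ outcomes. We can therefore choose the outcomes one at a time so that the wrong leads of $\pi$ satisfy
\begin{align}
\label{eq:adversary}
E_t\supseteq[\,p:t\wedge(K-1)\,]\qquad\text{for all }t.
\end{align}
Take $n_t=k$ for all $t$. On this disturbance, every interval has rate zero for $\beta_k$, so its cost is $H$. We claim that for $\pi$, every nonempty interval satisfies
\begin{align}
\label{eq:interval}
H+|I|\,\theta(I)\ \ge\ |I|\,D(p,k).
\end{align}
If $|I|\le p$, then $|I|D(p,k)\le H$ by (L3). If $|I|>p$, apply (P2) and \eqref{eq:adversary} at the last stage of $I$ to obtain $\theta(I)\ge D(p,k\wedge|I|)$. This proves \eqref{eq:interval} when $|I|\ge k$. When $p<|I|<k$, (L2) and (L3) give
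\[
D(p,k)\le D(p,|I|)+D(|I|,k)\le\theta(I)+H/|I|.
\]
Summing \eqref{eq:interval} over a partition shows that $\pi$ costs at least $TD(p,k)$. Its regret against $\beta_k$ is therefore at least $TD(p,k)-H$. This is the lower bound in \eqref{eq:complete}, and it also holds for $\Trk_T\ge\Reg_T$.

To see that $\beta_k$ is robust, take any $\pi\in\Pi_k$ and any $\mathbf w$. Construct $\mathbf w'$ with the same notices as $\mathbf w$ so that \eqref{eq:adversary} holds with $p=k$. The sets $E_t$ of $\pi$ under $\mathbf w'$ contain those of $\beta_k$ under $\mathbf w$. By (P1), $V_T(\pi;\mathbf w')\le V_T(\beta_k;\mathbf w)$.

\pstep{Step 4: The upper bound.}
If $p\ge K$, the controller makes every forecast correctly, which is optimal on every disturbance. Let $p<K$ and $\Delta:=D(p,k\wedge K)$. Superscripts $\ctrl$ and $\bench$ refer to the controller and to the benchmark or reference. We construct a controller with
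\begin{align}
\label{eq:lipschitz}
\phi(E_t^\ctrl,m)\le\phi(E_t^\bench,m)+\Delta
\qquad\text{for all $t$ and all } m\le(t+1)\wedge K.
\end{align}
Then $\theta^\ctrl(I)\le\theta^\bench(I)+\Delta$ for every interval. Using the benchmark's optimal partition in \eqref{eq:cost} gives $C_T^\ctrl\le C_T^\bench+T\Delta$, as required. In both parts, the controller uses its lookahead to forecast correctly at all leads $i<p$. Tables that we do not specify are constant zero.

\emph{Part (a).} Let the benchmark be $b_t=\mu_t(w_0^{t+k-1})$. For $k\le i<K$ and $v=v_0^{i-1}\in\W^i$, set
\[
a_t^i(v):=b^i(v),\qquad\text{where } b:=\mu_t\big(w_0^{t-1}\#v_0^{k-1}\big).
\]
This table depends only on $w_0^{t-1}$, so the controller is in $\Pi_p$. The table is evaluated at $v=w_t^{t+i-1}$, where $b$ is the benchmark's actual action. The two forecasts therefore agree at all leads $i\ge k$, and
\[
E_t^\ctrl\subseteq E_t^\bench\cup[\,p:(k\wedge K)-1\,].
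\]
Adding the last interval, if it is nonempty, to a cover in \eqref{eq:phi_a} proves \eqref{eq:lipschitz}.

\emph{Part (b).} The tracker repeats the forecasts of the reference as soon as it sees them. For $t\ge d$, $i\ge p$ and $i+d<K$, set
\[
a_t^i(v):=b_{t-d}^{\,i+d}\big(w_{t-d}^{t-1}\#v\big).
\]
For $i\ge p$, its forecast of any outcome with lead $i$ equals the reference's forecast with lead $i+d$, whenever the latter is defined.

Fix $t$ and $m$ as in \eqref{eq:lipschitz}. Let $e:=\min(E_t^\ctrl\cup\{m\})$ and $e':=\min(E_t^\bench\cup\{m\})$. If $e\ge e'$, then \eqref{eq:lipschitz} follows from (L1). Otherwise $e<e'\le m$, so $e\in E_t^\ctrl$ and hence $e\ge p$. Moreover, $e'-e\le d$. Indeed, if $e+d<e'$, the reference's forecast with lead $e+d$ is defined and correct, and so is the tracker's forecast with lead $e$. Applying (L2), then (L4) $e-p$ times, and then (L1), we obtain
\[
D(e,m)-D(e',m)\ \le\ D(e,e')\ \le\ D(p,p+e'-e)\ \le\ \Delta.
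\]
This is \eqref{eq:lipschitz}, and so $\Reg_T(p,k)\le\Trk_T(p,k)\le\Delta$.

\pstep{Step 5: Real data.}
In each part, the assumed laws and $H\ge0$ are finitely many homogeneous linear constraints on $(D,H)$ with rational coefficients. By the Minkowski--Weyl theorem \cite{schrijver}, the cone defined by such constraints is generated by finitely many rational vectors. Hence $(D,H)=\sum_j\eta_j(D_j,H_j)$, where $\eta_j\ge0$ and each $(D_j,H_j)$ is rational and obeys the same laws.

The systems built for the pairs $(D_j,H_j)$ share $\A$ and $\W$. Run them in parallel with a common action and a common disturbance, and add their rewards with weights $\eta_j$. The state space is a finite product. The policies, trackers and disturbance sequences of Steps 2--4 do not depend on $(D_j,H_j)$. Each bound on the returns in these steps therefore holds in all components at once, and the weighted sums prove the theorem.
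\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:row}]
Condition \eqref{eq:row} is necessary by (L2) and (L3). Subadditivity is necessary for $\Trk$ because, by (L2) and (L4),
\[
\Trk_T(0,j+k)-\Trk_T(0,j)\le\Trk_T(j,j+k)\le\Trk_T(0,k).
\]
For the first converse, apply Theorem~\ref{thm:complete}(a) to $D(p,k)=\rho_k-\rho_p$. For the second, let
\[
D(p,k):=\max\{\rho_{i'}-\rho_i:\ p\le i\le i'\le K,\ i'-i\le k-p\}.
\]
Subadditivity and monotonicity give $D(0,k)=\rho_k$. Laws (L1) and (L4) follow by inclusion of the index sets, and (L3) follows from \eqref{eq:row}. For (L2), take a pair $(i,i')$ that is admissible for $(p,k)$, and let $h=(i+j-p)\wedge i'$. Then $(i,h)$ is admissible for $(p,j)$, and either $h=i'$ or $(h,i')$ is admissible for $(j,k)$. Hence $\rho_{i'}-\rho_i\le D(p,j)+D(j,k)$, and Theorem~\ref{thm:complete}(b) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
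A $(0,1)$-tracker chooses $a_t$ from $(w_0^{t-1},b_0^{t-1})$, after which the opponent chooses $(w_t,b_t)$. Backward induction on this finite game gives \eqref{eq:dp}. Thus $T\lambda=J_0(s_0,s_0)$, and $\alpha$ is an optimal tracker.

Copy $\ell$ of the cascade uses a policy in $\Pi_\ell$. If copy $j+1$ uses a policy in $\Pi_{j+1}$, then $s_t^{(j+1)}$ is a function of $w_0^{t+j-1}$. By induction on $t$, copy $j$ then uses a policy in $\Pi_j$. Hence copy $0$ is causal, and copy $j$ can be simulated $j$ stages behind real time.

Each copy $j<\ell$ earns at most $T\lambda$ less than copy $j+1$. Copy $\ell$ earns at most $HT/\ell$ less than the non-causal policy, by Step~4 in the proof of Theorem~\ref{thm:laws}. Adding these losses gives the bound for the cascade and the middle inequality of \eqref{eq:sqrt}. The first inequality is (L1) for $\Trk_T$. The last one is clear if $\lambda=0$. Otherwise, choose $\ell\ge1$ with $\ell(\ell-1)\lambda\le H\le\ell(\ell+1)\lambda$. Then $|\ell\lambda-H/\ell|\le\lambda$, and
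\[
(\ell\lambda+H/\ell)^2=(\ell\lambda-H/\ell)^2+4H\lambda\le\lambda^2+4H\lambda.
\]

For the converse, let $K=\lceil R/\lambda\rceil$, $\rho_k=(k\lambda)\wedge R$ and $D(p,k)=\rho_k-\rho_p$. Laws (L1) and (L2) are immediate, and (L4) holds because $\rho$ is concave. For $p\ge1$ we have $D(p,k)\le\max\{R-p\lambda,0\}\le H/p$, which is (L3). Since $D(0,1)=\lambda$ and $D(0,K)=R$, Theorem~\ref{thm:complete}(b) provides the system.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discounted}]
Steps 1--3 in the proof of Theorem~\ref{thm:laws} apply with $\varepsilon$-optimal choices in place of optimal ones. In Step~4, the normalized loss of the $p$-block planner is at most
\[
(1-\gamma)\sum_{j\ge1}\gamma^{jp}H=\frac{\gamma^pH}{1+\gamma+\dots+\gamma^{p-1}}\le\frac Hp.
\]
This proves the laws. They imply \eqref{eq:sqrt}, since
\[
\lambda\le\Trk_\gamma(0,\infty)\le\sum_{j=0}^{\ell-1}\Trk_\gamma(j,j+1)+\Trk_\gamma(\ell,\infty)\le\ell\lambda+H/\ell.
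\]

In the systems of Theorem~\ref{thm:complete}, rewards are nonpositive, and correct forecasts cost at most $H$ in total from any state. The discounted span is therefore at most $H$. The policies, trackers and disturbances in that proof do not depend on $T$. We may thus combine its bounds for all horizons through the identity
\[
(1-\gamma)\sum_{t\ge0}\gamma^tr(s_t,a_t,w_t)=(1-\gamma)^2\sum_{T\ge1}\gamma^{T-1}V_T.
\]
Since $(1-\gamma)^2\sum_{T\ge1}T\gamma^{T-1}=1$, the bounds $TD-H$ and $TD$ become $D-(1-\gamma)H$ and $D$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}
For deterministic policies and finite-state systems with span at most $H$, we determined all the constraints that link the long-run regrets at different lookaheads. Against known benchmarks, the causal regret is nondecreasing and grows by at most $H/k$ beyond lookahead $k$, and nothing more can be said in general. Against benchmarks observed with a delay it is also subadditive. In that case, one DP on pairs of states bounds the regret against the non-causal policy from both sides, and yields a controller that meets the upper bound.

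Our construction uses alphabets that grow with $K$, and its action set is doubly exponential in $K$. It remains open which further constraints hold for a fixed alphabet or a fixed number of states. It is also open which arrays are achievable when the controller may randomize.

\end{document}
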